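# A Short Proof of the Separation Theorem for Embedded Odd-Clique-Cycle Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bärmann, Gemander, Merkert, Wiertz and Zaragoza Martínez introduced the *embedded odd-clique-cycle constraints* for the clique problem with multiple-choice constraints (CPMC). Their separation theorem concerns series-parallel dependency graphs. It states that, once the clique constraints on pairs of parts have been checked and found to hold, the embedded constraints can be separated in time polynomial in the number of vertices and the number of maximal conflict cliques on a pair of parts. We give a short, self-contained proof that works for every dependency graph. An uncrossing step shows that a shortest violated odd closed walk of cliques is a clique cycle, and an exchange step confines its cliques to a small family. A single shortest-path recursion then finds it. We also derive their optimization bound for series-parallel dependency graphs by classical variable elimination.

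**Keywords:** Clique Problem, Multiple-Choice Constraints, Odd-Cycle Constraints, Separation, Uncrossing

**Mathematics Subject Classification (MSC2020):** 90C27, 90C57, 90C39, 05C69, 05C85

# 1 Introduction

An instance $(G,\mathcal V)$ of the *clique problem with multiple-choice constraints* (CPMC) consists of a graph $G$ and a partition $\mathcal V=\{V_1,\dots,V_k\}$ of its vertices into stable sets, which we call *parts*. One seeks a clique with a vertex in every part. Equivalently, one seeks a stable set of size $k$ in the complement $\overline G$, the *conflict graph*, in which each part is a clique. Two parts are adjacent in the *dependency graph* $\mathcal G$ if some edge of $\overline G$ joins them. We write $\overline G_{ij}$ for the subgraph of $\overline G$ induced by $V_i\cup V_j$, and $\mu$ for the largest number of maximal cliques in any $\overline G_{ij}$.

Bärmann, Gemander, Merkert, Wiertz and Zaragoza Martínez [2] give two algorithmic results for series-parallel $\mathcal G$ (we use the numbering of their preprint). The first, Theorem 3.1, solves the weighted problem in polynomial time. The second and principal one, Theorem 6.13, separates *embedded odd-clique-cycle (OCC) constraints* in time polynomial in $|V(G)|$ and $\mu$. Separation there begins with a test of the clique constraints of the graphs $\overline G_{ij}$, and an OCC constraint is sought if that test is passed. We adopt the same convention.

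The argument for the second result works through a decomposition tree of $\mathcal G$. It tabulates clique paths by their end cliques and their parity. Its update formulas depend on the type of composition, on the parities and on which end cliques intersect.

**Contribution** We prove the separation theorem without decomposing the dependency graph, and hence for arbitrary dependency graphs (Theorem 4.6). The idea is to drop the requirement that the cliques of a cycle be pairwise disjoint. What remains is a closed walk, whose only conditions concern consecutive terms. Three short lemmas then suffice:

1. A shortest violated odd walk is automatically a clique cycle (Lemma 4.2).
2. Its cliques may be taken to be intersections or differences of two common neighbourhoods (Lemma 4.3).
3. These neighbourhoods are few and easy to list (Lemma 4.5).

The proof uses no result from the literature. Two supplements, neither needed for it, complete the picture. We derive the optimization result of [2] by a classical argument, for which we claim no novelty. We also show that separation without the initial clique test is NP-hard even for series-parallel instances with $\mu=2$, so the convention above cannot be dropped unless P = NP.

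**Related Literature** The closest work is [2], which builds on the treatment of forest dependency graphs in [1]. We know of no other proof of its separation theorem. Two of our ingredients have precursors there. Our uncrossing step extends the reduction along a chord in [2, Theorem 6.4] to overlapping cliques. The idea of intersecting maximal cliques of $\overline G_{ij}$ with a part also comes from [2].

Separating ordinary odd-cycle constraints through odd closed walks goes back to Gerards and Schrijver [6]; see also [7]. Borndörfer and Weismantel [4] transfer such routines to other inequalities by means of auxiliary conflict graphs. Sontag and Jaakkola [8] search for cycles in a graph whose nodes are bipartitions of the domains of variables. Our algorithm follows this general pattern, and the lemmas show that a small auxiliary graph gives exact separation here. Variable elimination is due to Bertelè and Brioschi [3].

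**Structure of the Paper** Section 2 fixes the definitions, and Section 3 treats optimization. Section 4, which is independent of Section 3, proves the separation theorem and discusses the initial clique test. Section 5 concludes.

# 2 Notation and Preliminaries

Table 1 lists the recurring symbols. We assume $k\ge2$. If $k=1$, one may add a part consisting of one isolated vertex of $\overline G$, with cost and weight zero.

| Symbol | Meaning |
|---|---|
| $n$, $k$ | number of vertices and of parts |
| $V_{\max}$ | a largest part |
| $\mu$ | largest number of maximal cliques in any $\overline G_{ij}$, $i\ne j$ |
| $\tilde x\in\mathbb R^{V(G)}$ | point to be separated (negative entries are allowed) |
| $\tilde x(S)$ | *weight* $\sum_{v\in S}\tilde x_v$ of a vertex set $S$ |
| $V_i^+$ | $\{v\in V_i:\tilde x_v>0\}$ |

Table 1: Symbols used throughout

The *local clique constraints* are

$$x(K)\le 1\qquad\text{for all } i\neq j \text{ and all cliques } K \text{ of } \overline G_{ij}. \tag{1}$$

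**Definition 2.1** (Blocks)**.** A *block* is a possibly empty subset of a part. Two blocks are *linked* if they are disjoint and their union is a clique of $\overline G$.

We use three immediate consequences without further mention. Subsets of linked blocks are linked. Disjoint subsets of the same part are linked. If $\tilde x$ satisfies (1), then two linked blocks have total weight at most one.

**Definition 2.2** (Embedded OCC constraints [2])**.** An *embedded odd clique cycle* is a cyclic sequence $(C_1,\dots,C_\ell)$ of non-empty, pairwise disjoint blocks, with $\ell\ge3$ odd, in which consecutive blocks are linked. Its *embedded OCC constraint* is

$$\sum_{r=1}^{\ell}x(C_r)\le\frac{\ell-1}{2}. \tag{2}$$

A stable set of $\overline G$ meets each block at most once and never meets two consecutive blocks, so its incidence vector satisfies (2).

As in [2], a *series-parallel* graph is a connected graph without a $K_4$ minor. The following fact is needed only in Section 3.

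**Theorem 2.3** (Completion to a 2-tree [9])**.** *Given a series-parallel graph on $k\ge2$ vertices, one can in $\mathcal O(k)$ time add edges and order the vertices so that the first two vertices are adjacent, and every later vertex has exactly two earlier neighbours, which are adjacent to each other.*

# 3 An Elimination Algorithm

For the following bound, as in [2], the dependency graph is taken as given and adjacency in $G$ is tested in constant time.

**Theorem 3.1** ([2, Theorem 3.1])**.** *Let $\mathcal G$ be series-parallel and let $c\in\mathbb R^{V(G)}$. In $\mathcal O(k\,|V_{\max}|^3)$ time one can find a $k$-clique of $G$ of minimum cost or determine that there is no $k$-clique.*

*Proof.* Extend $\mathcal G$ and number the parts as in Theorem 2.3. For each edge $\{V_i,V_j\}$, $i<j$, of the extended graph, define a table on $V_i\times V_j$ by $g_{ij}(u,v)=0$ if $\{u,v\}\in E(G)$ and $g_{ij}(u,v)=\infty$ otherwise. We must minimize $\sum_i c_{v_i}+\sum g_{ij}(v_i,v_j)$ over $V_1\times\dots\times V_k$.

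For $m=k,k-1,\dots,3$, let $V_a,V_b$ with $a<b$ be the earlier neighbours of $V_m$. Once the later variables have been removed, $v_m$ occurs in just three terms. We remove it by the update

$$g_{ab}(u,v)\leftarrow g_{ab}(u,v)+\min_{w\in V_m}\bigl(c_w+g_{am}(u,w)+g_{bm}(v,w)\bigr).$$

This preserves the minimum and takes $\mathcal O(|V_{\max}|^3)$ time. Finally, minimize $c_u+c_v+g_{12}(u,v)$ over $V_1\times V_2$. If the value is infinite, there is no $k$-clique. Otherwise the stored minimizers yield an optimal one. □

# 4 Embedded Odd-Clique-Cycle Constraints

From now on the dependency graph is arbitrary, and adjacency of vertices refers to $\overline G$.

## 4.1 Shortest Violated Walks

**Definition 4.1** (Odd walks)**.** An *odd walk* is a cyclic sequence $W=(C_1,\dots,C_\ell)$ of blocks, with $\ell\ge3$ odd, in which consecutive blocks are linked. Its *length* is $\ell$ and its *excess* is

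$$\operatorname{exc}(W)=\sum_{r=1}^{\ell}\tilde x(C_r)-\frac{\ell-1}{2}.$$

We call $W$ *violated* if $\operatorname{exc}(W)>0$.

Every violated embedded OCC constraint comes from a violated odd walk. For shortest walks the converse holds as well.

**Lemma 4.2** (Uncrossing)**.** *Let $\tilde x$ satisfy (1), and let $W$ be a shortest violated odd walk. Then its blocks are non-empty, and each part contains the blocks of at most two positions, which are consecutive if there are two. In particular, $W$ is an embedded odd clique cycle of length at most $2k$.*

*Proof.* Write $W=(C_1,\dots,C_\ell)$. If one block were empty, we could group the others into $(\ell-1)/2$ linked pairs, and (1) would give $\operatorname{exc}(W)\le0$.

Suppose that the blocks at two non-consecutive positions lie in the same part. One of the two arcs between these positions has an even number of steps. After a rotation, the blocks are therefore $C_1$ and $C_m$ with $m$ odd and $3\le m\le\ell-2$. Then

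$$W'=(C_1,\dots,C_{m-1},\,C_m\setminus C_1),\qquad W''=(C_m\cap C_1,\,C_{m+1},\dots,C_\ell)$$

are odd walks. Indeed, $C_m\setminus C_1$ is linked to $C_{m-1}$ and $C_1$, while $C_m\cap C_1$ is linked to $C_{m+1}$ and $C_\ell$. Their lengths $m$ and $\ell-m+1$ lie between $3$ and $\ell-2$. The two new blocks partition $C_m$, and $\frac{m-1}2+\frac{\ell-m}2=\frac{\ell-1}2$. Hence

$$\operatorname{exc}(W')+\operatorname{exc}(W'')=\operatorname{exc}(W)>0.$$

So one of the two shorter walks is violated, a contradiction.

Finally, three positions can be pairwise consecutive only if $\ell=3$. If all three blocks then lay in one part, they would be disjoint subsets of it. Their total weight would be at most one by (1), and $W$ would not be violated.

Blocks in different parts are disjoint, and so are consecutive blocks. This gives the last assertion. □

Next we restrict the blocks that need to be considered. For $i\ne j$ and $S\subseteq V_j$, let

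$$N_i(S)=\{v\in V_i^+ : v\text{ is adjacent to every vertex of }S\}.$$

By definition,

$$N_i(S)\text{ is linked to }S,\quad\text{and}\quad C\cap V_i^+\subseteq N_i(S)\ \text{ for every } C\subseteq V_i \text{ linked to } S. \tag{3}$$

Put $\mathcal A_{ij}=\{N_i(S):S\subseteq V_j\}$ and $\mathcal A_i=\bigcup_{j\ne i}\mathcal A_{ij}$. Our family of candidate blocks is

$$\mathcal F=\bigcup_{i=1}^k\{A\cap B,\ B\setminus A\ :\ A,B\in\mathcal A_i\}.$$

It contains every $\mathcal A_i$, since $A=A\cap A$.

**Lemma 4.3** (Exchange)**.** *Let $\tilde x$ satisfy (1). If a violated odd walk exists, then some shortest violated odd walk has all its blocks in $\mathcal F$.*

*Proof.* Among the shortest violated odd walks, choose one with the fewest blocks outside $\mathcal F$. Suppose it has such a block, say in $V_i$. By Lemma 4.2, its blocks in $V_i$ are either a single block $C_r$ or a consecutive pair $C_r,C_{r+1}$. The block $S$ just before them and the block $T$ just after them lie outside $V_i$ (possibly $S=T$). Let $A=N_i(S)$ and $B=N_i(T)$, and replace

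$$C_r\ \text{ by }\ A\cap B,\qquad\text{respectively}\qquad (C_r,C_{r+1})\ \text{ by }\ (A,\,B\setminus A).$$

By (3), the result is an odd walk of the same length, and the new blocks cover all vertices of positive weight in the old ones. The old blocks are disjoint and the new ones contain only vertices of positive weight, so the excess does not decrease. The new blocks belong to $\mathcal F$, which contradicts our choice. □

**Example 4.4.** The differences in $\mathcal F$ are needed. Take the parts $V_1=\{a,b,c\}$, $\{p\}$, $\{q\}$, $\{z\}$, with edges $pa,pc,qb,qc,pz,qz$ between them. Let $\tilde x_a=\tilde x_b=\frac25$, $\tilde x_c=\frac1{10}$ and $\tilde x_p=\tilde x_q=\tilde x_z=\frac12$. Then (1) holds, and $(\{p\},\{a,c\},\{b\},\{q\},\{z\})$ has excess $\frac25$. Here $\{b\}$ is the difference of $N_1(\{q\})=\{b,c\}$ and $N_1(\{p\})=\{a,c\}$.

All non-empty intersections of members of $\mathcal A_1$ contain $c$, so no two of them are linked. As $\mathcal G$ is a 4-cycle, non-empty intersections alone form no odd walk. The composition rules in the preprint of [2] always replace overlapping end cliques by their intersection, so they need this additional case too.

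## 4.2 The Separation Algorithm

**Lemma 4.5** (Listing)**.** *We have $|\mathcal F|\le 2k^3\mu^2$. In time polynomial in $n$ and $\mu$, one can list $\mathcal F$ and either verify (1) for $\tilde x$ or find a violated constraint of (1).*

*Proof.* Given $S\subseteq V_j$, extend $S\cup N_i(S)$ to a maximal clique $K$ of $\overline G_{ij}$. Then $N_i(S)=K\cap V_i^+$. Thus $|\mathcal A_{ij}|\le\mu$ and $|\mathcal A_i|\le k\mu$, which bounds $|\mathcal F|$.

We list $\mathcal A_{ij}$ by the standard procedure for an intersection-closed family. Start with the single set $V_i^+$. For each $v\in V_j$ in turn, add the intersections of the listed sets with $N_i(\{v\})$ and discard duplicates. After every round the list is contained in $\mathcal A_{ij}$, so it has at most $\mu$ members. At the end it equals $\mathcal A_{ij}$.

Now let $K$ be any clique of $\overline G_{ij}$, and put $A=N_i(K\cap V_j)$. Applying (3) twice shows that $A\cup N_j(A)$ is a clique containing all vertices of $K$ of positive weight. Its weight is therefore at least $\tilde x(K)$. So it suffices to test (1) on the cliques $A\cup N_j(A)$ with $A\in\mathcal A_{ij}$. □

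It remains to search for a closed walk on $\mathcal F$, which the Bellman–Ford recursion does. For $C,D\in\mathcal F$, let $f_1(C,D)=\tilde x(D)$ if $C$ and $D$ are linked, and $f_1(C,D)=-\infty$ otherwise. Set

$$f_{\ell+1}(C,D)=\max_{E\in\mathcal F}\bigl(f_\ell(C,E)+f_1(E,D)\bigr). \tag{4}$$

By induction, $f_\ell(C,D)$ is the maximum of $\sum_{r=1}^\ell\tilde x(C_r)$ over all sequences $C=C_0,C_1,\dots,C_\ell=D$ in $\mathcal F$ whose consecutive terms are linked.

> **Algorithm 1:** Separation of embedded OCC constraints
>
> **Input:** A CPMC instance $(G,\mathcal V)$ and $\tilde x\in\mathbb R^{V(G)}$
>
> **Output:** A violated constraint of type (1) or (2), or 'none'
>
> 1. If $\tilde x$ violates a constraint of (1), return that constraint.
> 2. List $\mathcal F$ and compute $f_1,\dots,f_{2k}$.
> 3. Find the least odd $\ell$ with $3\le\ell\le2k$ such that $f_\ell(C,C)>\frac{\ell-1}2$ for some $C\in\mathcal F$. If there is no such $\ell$, return 'none'.
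> 4. Trace back a walk attaining $f_\ell(C,C)$ and return its constraint (2).

**Theorem 4.6.** *Let $(G,\mathcal V)$ be any instance of CPMC and let $\tilde x\in\mathbb R^{V(G)}$. Algorithm 1 runs in time polynomial in $n$ and $\mu$. If $\tilde x$ violates a local clique constraint, it returns one. Otherwise it returns a violated embedded OCC constraint or correctly reports that none exists.*

*Proof.* Step 1 is covered by Lemma 4.5, so assume that (1) holds. If there is no violated odd walk, then no embedded OCC constraint is violated, and Step 3 returns 'none'.

Otherwise, let $\ell^*$ be the least length of a violated odd walk. Then $\ell^*\le2k$ by Lemma 4.2, and Step 3 finds $\ell=\ell^*$ by Lemma 4.3. The walk in Step 4 is thus a shortest violated odd walk. By Lemma 4.2, it is an embedded odd clique cycle.

By Lemma 4.5, both $\mathcal F$ and $f_1$ can be computed in polynomial time. The remaining work takes $\mathcal O(k|\mathcal F|^3)$ additions and comparisons. Every finite table entry is a sum of at most $2kn$ coordinates of $\tilde x$, so for rational input the bit complexity is polynomial as well. □

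For series-parallel $\mathcal G$, this is [2, Theorem 6.13]. A maximal clique of $\overline G_{ij}$ is determined by its intersection with $V_i$, so $\mu\le2^{|V_{\max}|}$. For parts of bounded size, the running time is therefore polynomial in $k$.

## 4.3 The Role of the Local Clique Constraints

Like the procedure in [2], Algorithm 1 stops when (1) fails. One could instead ask whether an embedded OCC constraint is violated at such a point too. This is a harder problem.

**Proposition 4.7.** *For unrestricted $\tilde x\in\mathbb Z^{V(G)}$, it is NP-hard to decide whether some embedded OCC constraint is violated, even if $\mathcal G$ is a star and $\mu=2$.*

*Proof.* Deciding whether a connected graph $Q$ on $q\ge3$ vertices has a Hamiltonian path is NP-complete [5]. Given $Q$, let $U=V(Q)$ be one part. For every edge $e=\{u,v\}$ of $Q$, add a part $\{s_e\}$ whose vertex is adjacent exactly to $u$ and $v$. Then $\mathcal G$ is a star and $\mu=2$. Give weight $2-q$ to each vertex of $U$ and weight $q$ to each $s_e$.

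Consider an embedded odd clique cycle with $t$ blocks of the form $\{s_e\}$ and $p$ blocks in $U$. No two blocks of the first kind are consecutive and $p+t$ is odd, so $t+1\le p\le q$. The excess is at most

$$tq-p(q-2)-\frac{p+t-1}{2}\ \le\ t-q+2 .$$

If the excess is positive, then $t=q-1$ and $p=q$. The blocks in $U$ are then singletons, and the $q-1$ edges $e$ used by the cycle form a Hamiltonian path of $Q$.

Conversely, take a Hamiltonian path, insert $s_e$ into each of its edges $e$, and close it up inside the clique $U$. This gives an embedded odd clique cycle of excess one. □

# 5 Conclusions

At points satisfying the local clique constraints, separating embedded OCC constraints amounts to finding a shortest violated odd walk on at most $2k^3\mu^2$ blocks. The only structure used is that each part is a clique of the conflict graph, so the theorem of [2] holds for all dependency graphs. We have made no attempt to minimize the degree of the polynomial. The uncrossing step relies on overlapping blocks lying in a common part, and it therefore does not settle the question raised in [2] of separating OCC constraints that are not embedded.
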